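\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\calM}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\calO}{\mathcal O}
\newcommand{\calH}{\mathcal H}
\newcommand{\calX}{\mathcal X}
\newcommand{\ti}{_{2,\infty}}
\newcommand{\tP}{\widetilde P}
\newcommand{\tA}{\widetilde A}
\newcommand{\tXi}{\widetilde\Xi}
\newcommand{\btP}{\widetilde{\mathbf P}}
\newcommand{\btA}{\widetilde{\mathbf A}}
\newcommand{\btXi}{\widetilde{\mathbf\Xi}}
\newcommand{\hU}{\widehat U}
\newcommand{\hW}{\widehat W}
\newcommand{\hY}{\widehat Y}
\newcommand{\hC}{\widehat C}
\DeclareMathOperator{\SVD}{SVD}
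\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{A Contraction Proof of Perfect Clustering\\ in Sparse Multilayer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper revisits Pensky's theorem on perfect clustering of the layers of a sparse
network in which groups of layers share latent subspaces. We show that the regularized
tensor power iteration behind the theorem is a contraction. Deleting the noise of one
layer therefore barely moves its fixed point, and Bernstein's inequality controls every
layer. No result on tensor concentration or two-to-infinity perturbation is imported.
The original statement needs a correction: it relies on a separation inequality that
does not follow from its hypotheses, and we give an example where its conclusion fails.
We prove perfect clustering for the original algorithm whenever that inequality holds.
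After a change to the thresholding step, we prove it under the original hypotheses
alone. Both results keep the original conditions on the sparsity and on the numbers of
layers and groups, including all logarithmic factors.

\medskip\noindent
{\bf Keywords:} multilayer network, clustering, tensor power iteration, leave-one-out.
\end{abstract}

\section{Introduction}

The paper concerns $L$ random graphs, called layers, on a common set of $n$ nodes. An
unknown function $s:[L]\to[M]$ divides the layers into $M$ groups. The probability
matrices within a group have the same column space but need not be equal, and the task
is to recover $s$. Edge probabilities are of order $\rho=\rho_n$. The degree $n\rho$ may
tend to zero, in which case a single layer says almost nothing about its subspace.

Pensky \cite{P} pools the layers by regularized Higher-Order Orthogonal Iteration
({\bf HOOI}). The iteration estimates a matrix $W$ with one row per layer, and two layers
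are linked if their estimated rows have a large scalar product. The main result,
Theorem~3 of \cite{P}, states that this recovers $s$ without error once $\rho n\sqrt L$
and $\rho n(n\wedge L)$ exceed explicit powers of $M$ and $\log n$.

We give a short proof of this result, with a necessary correction. The argument in
\cite{P} uses the last assertion of Lemma~3 there, namely that for a constant $c>0$
\begin{equation}\label{eq:sep}
|\langle W(l,:),W(l',:)\rangle|\ge c\,M/L\quad\text{whenever } s(l)=s(l').
\end{equation}
The hypotheses of that lemma do not imply \eqref{eq:sep}, and the theorem, read
literally, is false (Proposition~\ref{prop:counter}). One has to either assume separation
or change the rule that links layers. Theorem~\ref{thm:main} covers both options. The
original algorithm is perfect under \eqref{eq:sep}, and a new linking rule, applied to
the same iteration, is perfect with no added hypothesis on the network.

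\subsection{Earlier results and our contributions}

\subsubsection{The previous proof and our contributions}

The only earlier argument that we know in this regime is the one in \cite{P}. It combines
a concentration theorem for incoherent tensor norms \cite{JLLX,LLX}, a regularization
lemma \cite{KSX}, a bound for sums of squared adjacency matrices \cite{LL}, and a
two-to-infinity Davis--Kahan theorem \cite{Pdk}. The dependence between a layer and the
estimated subspace is handled by Proposition~2 of \cite{P}, a bound that is uniform over
incoherent vectors. That bound fails for sparse graphs (Remark~\ref{rem:uniform}).

{\bf Our main contribution} is a proof that needs none of these results. One elementary
noise estimate shows that a step of HOOI is a contraction. We replace layer $l$ by its
mean and take the fixed point of the resulting step. This point is independent of layer
$l$, and it is close to the actual iterates. The probabilistic tools that we quote are
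the Hoeffding and Bernstein inequalities and two standard bounds on the singular values
of a random matrix.

\subsubsection{Relation to leave-one-out arguments and our contributions}

The pairing of a contraction with a leave-one-out comparison is taken from the work of
Zhong and Boumal \cite{ZB} on phase synchronization; see \cite{Z} for a version based on
fixed points. Agterberg and Zhang \cite{AZ} analyze HOOI under sub-Gaussian noise by
following leave-one-out sequences through the iterations. For mixtures of block models,
regularized HOOI is studied in \cite{JLLX} and, with unequal layer sparsities, in
\cite{WLZ}.

{\bf Our contribution} is the observation that regularization gives a deterministic set
which the iteration maps into itself and contracts. Thus we need no induction over
auxiliary sequences and no leave-one-out version of the initial estimator. Our new
linking rule compares the subspaces of two layers, as the layer-by-layer method of
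\cite{Psig} does, but only after projecting them on the pooled subspace.

\subsubsection{Relation to sparse random tensors and our contributions}

Incoherent tensor norms come from \cite{YZ}, and sharp bounds for spectral norms of
sparse tensors appear in \cite{LP,ZZ}. Here we can afford to lose a logarithm.
{\bf Our contribution} is a short derivation of the bound that HOOI requires. It uses
two known devices: the reduction of a spectral norm to indicator vectors \cite{BL,BN},
and the use of edge counts and degrees where cancellation does not help \cite{FKS}.

\subsection{Notations}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|\ti$ for the spectral norm, the
Frobenius norm and the largest row norm. The $h$-th singular value is $\sigma_h(\cdot)$,
and $\SVD_h(\cdot)$ is a matrix of $h$ leading left singular vectors. Let
$\calH(X)=X-\diag(X)$ and $\Pi^\perp=I-n^{-1}1_n1_n^T$. For tensors, $\calM_a$ is the
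mode-$a$ matricization and $\times_a$ is the mode-$a$ product.

The set of $p\times h$ matrices with orthonormal columns is $\calO_{p,h}$. We identify
two such matrices if they have the same column space, and use the metric
$\dist(V,V')=\min_{O\in\calO_{h,h}}\|V-V'O\|_F$. It satisfies
\begin{equation}\label{eq:dist}
\|(I-V'V'^T)V\|_F\le\dist(V,V')\le\sqrt2\,\|(I-V'V'^T)V\|_F,
\end{equation}
and the same holds with spectral norms throughout. For pairs of matrices, distances are
added.

Everywhere, $n$ is sufficiently large. An event holds \emph{with high probability}
(w.h.p.) if its probability is at least $1-Cn^{-\tau}$ for any prescribed $\tau>0$.
Constants, including those in $\lesssim$ and $\asymp$, depend only on $\tau$ and on the
constants in the assumptions. Hence polynomially many such events may be intersected.

\section{The model}

\subsection{Network formulation}

We work in the setting of \cite{P}. The labels $s(l)$ are independent, with
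$\PP(s(l)=m)=\pi_m$. The matrices $X_m\in\mathbb R^{n\times K_m}$, $m\in[M]$, are
independent, and the rows of $X_m$ are i.i.d.\ with mean $\mu_m$ and covariance
$\Sigma_m$. For symmetric loading matrices $B_l$, set
\[
P_l=\rho\,X_mB_lX_m^T\in[-1,1]^{n\times n},\qquad m=s(l),\quad l\in[L].
\]
Given these, the observed symmetric matrices $A_l$ have independent entries on and above
the diagonal. The entry $A_l(i,j)$ equals the sign of $P_l(i,j)$ with probability
$|P_l(i,j)|$, and is zero otherwise. Thus $\Xi_l=A_l-P_l$ has mean zero. The centered
layers $\tA_l=\Pi^\perp A_l\Pi^\perp$ form a tensor $\btA$, and $\tP_l$, $\tXi_l$, $\btP$,
$\btXi$ are defined in the same way.

\subsection{Assumptions}

Let $K=\max_mK_m$, and let $L_m$ be the size of group $m$. We keep the labels of
\cite{P}.

\begin{description}
\item[A1.] $\pi_m\asymp1/M$ for all $m$.
\item[A2.] The rows of $X_m$ lie in the unit ball.
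\item[A3.] All eigenvalues of all $\Sigma_m$ are $\asymp1$.
\item[A4.] All singular values of all $B_l$ are $\asymp1$.
\item[A5.] The $L_m\times K_m^2$ matrix $\Phi_m$ with rows $\mathrm{vec}(B_l)^T$,
$s(l)=m$, has rank $r_m\ge1$, and $\sigma_{r_m}^2(\Phi_m)\gtrsim L/M$.
\item[A6.] $\log^2n\lesssim L\le n^{\tau_0}$ for a constant $\tau_0$.
\end{description}

Assumption A5 concerns the realized labels and loadings. If it holds only on some event,
our conclusions hold on that event. By A2 and A3, $K_m\lesssim\mathrm{tr}\,\Sigma_m\le1$,
so $K$ is bounded. Therefore $k=\sum_mK_m$ and $r=\sum_mr_m$ are both of order $M$, which
may grow.

The two rate conditions of Theorem~3 of \cite{P} are
\begin{gather}
\frac{M\log n}{\rho n\sqrt L}\to0,\label{eq:C1}\\
R:=\frac{(KM)^{3/2}(\log n)^4\log\log n}{\sqrt{\rho n(n\wedge L)}}
+\frac{KM(\log n)^{3/2}(\log\log n)^{1/2}}{\sqrt n}\to0.\label{eq:C2}
\end{gather}
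\emph{All statements below assume A1--A6, \eqref{eq:C1} and \eqref{eq:C2}.} We do not
need the further restrictions on the loadings in Lemma~3 of \cite{P}.

Three scales appear in the proof: the size of one layer, the pooled signal, and the
relative error. They are
\[
d=n\rho,\qquad\sigma=d\sqrt{L/M},\qquad\eps=R/\log n.
\]
By \eqref{eq:C2},
\begin{equation}\label{eq:eps}
\frac{M^{3/2}\log^3n}{\sqrt{d\,(n\wedge L)}}+M\sqrt{\frac{\log n}{n}}\le\eps.
\end{equation}

\section{Properties of the probability tensor}

Let $U$ and $W$ be orthonormal bases of the column spaces of $\calM_1(\btP)$ and
$\calM_3(\btP)$, and let $Y=WW^T$.

\begin{lem}\label{lem:signal}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] The matrices $\calM_1(\btP)$ and $\calM_3(\btP)$ have ranks $k$ and $r$. Their
nonzero singular values lie in $[c\sigma,C\sigma\sqrt{\log n}]$.
\item[(b)] The column space of $W$ is the direct sum of those of the $\Phi_m$, each placed
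on the layers of its group. In particular, $Y(l,l')=0$ if $s(l)\ne s(l')$.
\item[(c)] $\|U\|\ti\lesssim\sqrt{M/n}$ and $\|W\|\ti\lesssim\sqrt{M/L}$. Also,
$\|U(J,:)\|=o(1)$ uniformly over sets $J$ of at most $n/\log^2n$ rows.
\item[(d)] $\|\tP_l\|\asymp d$. The norm $\|\tP_l\tP_{l'}\|$ is $\gtrsim d^2$ if
$s(l)=s(l')$, and $\lesssim\eps d^2$ otherwise.
\end{enumerate}
\end{lem}

\section{Estimation and clustering procedures}

\subsection{Estimation of $U$ and $W$}

This subsection restates Algorithms~2 and~3 of \cite{P}. For $V\in\calO_{p,h}$, obtain
$V_*$ by shrinking every row longer than $\delta$ to length $\delta$, and set
$\Reg_\delta(V)=\SVD_h(V_*)$. The levels for the three modes are
\[
\delta_1=\delta_2=\sqrt{KM/n}\,\log n,\qquad\delta_3=\sqrt{KM/L}\,\log n.
\]
One step of HOOI is the map $F(V,Z)=(F_u(V,Z),F_w(V))$, where
\begin{align*}
F_u(V,Z)&=\Reg_{\delta_1}\SVD_k\,\calM_1(\btA\times_2V^T\times_3Z^T),\\
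F_w(V)&=\Reg_{\delta_3}\SVD_r\,\calM_3(\btA\times_1V^T\times_2V^T).
\end{align*}
The iterates $x_t=(\hU_t,\hW_t)=F(x_{t-1})$ start from
\begin{equation}\label{eq:init}
\hU_0=\Reg_{\delta_1}\SVD_k\Big(\Pi^\perp\sum_l\calH(A_l^2)\,\Pi^\perp\Big),
\qquad\hW_0=F_w(\hU_0).
\end{equation}
The output is $(\hU,\hW)=x_t$ for any $t\ge\log L$.

\subsection{Clustering of layers}

Let $\hY=\hW\hW^T$, $T=RM/L$ and $\hC_l=\hU^T\tA_l\hU$. Form a matrix
$\calX\in\{0,1\}^{L\times L}$ by one of two rules:
\begin{align*}
\text{\bf Rule I:}\quad&\calX(l,l')=1\iff|\hY(l,l')|>T;\\
\text{\bf Rule II:}\quad&\calX(l,l')=1\iff\|\hC_l\hC_{l'}\|>R\,\|\hC_l\|\,\|\hC_{l'}\|.
\end{align*}
Then obtain $\hat s$ by $(1+\alpha)$-approximate $k$-means with $M$ clusters, applied to
the rows of $\SVD_M(\calX)$. With Rule~I, this is Algorithm~1 of \cite{P} with its
original threshold. Rule~II is our modification.

\section{Theoretical analysis}\label{sec:theory}

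\subsection{HOOI as a contraction}

We condition on probability matrices for which the conclusions of Lemma~\ref{lem:signal}
hold. The first statement is the only uniform bound on the noise that we use.

\begin{lem}\label{lem:noise}
Let $\nu=C\eps\sigma/\sqrt M$. W.h.p., for any two distinct modes $a,b$ and all matrices
$V,H$ of compatible sizes with $\|V\|\ti\le2\delta_a$,
\begin{equation}\label{eq:noise}
\|\btXi\times_aV^T\times_bH^T\|_F\le\nu\|H\|_F.
\end{equation}
The same holds if any one layer of $\btXi$ is replaced by zero.
\end{lem}

The next statement is deterministic. Its point is that a change of the signal within a
fixed column space is damped by the factor $\eps$.

\begin{lem}\label{lem:pert}
Let $V_0\in\calO_{p,h}$ with $\|V_0\|\ti\le\delta$, and let
$\Psi=\Reg_\delta\circ\SVD_h$. Suppose that $S$ and $S'$ have the column space of $V_0$,
that $\sigma_h(S),\sigma_h(S')\gtrsim\sigma$, and that
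$\|E\|_F,\|E'\|_F\lesssim\eps\sigma$. Then $\|\Psi(S+E)\|\ti\le2\delta$,
$\dist(\Psi(S+E),V_0)\lesssim\eps$, and
\begin{equation}\label{eq:pert}
\dist\big(\Psi(S+E),\Psi(S'+E')\big)\lesssim
\sigma^{-1}\big(\|E-E'\|_F+\eps\|S-S'\|_F\big).
\end{equation}
\end{lem}

Let $\calN$ be the set of pairs $(V,Z)\in\calO_{n,k}\times\calO_{L,r}$ with
\[
\|V\|\ti\le2\delta_1,\quad\|Z\|\ti\le2\delta_3,\quad
\sigma_k(U^TV)\ge1/2,\quad\sigma_r(W^TZ)\ge1/2.
\]
It is a compact metric space of diameter $O(\sqrt M)$, and it contains $(U,W)$.

\begin{lem}\label{lem:contr}
If \eqref{eq:noise} holds, then $F$ maps $\calN$ into itself, and for all $x,x'\in\calN$,
\[
\dist(F(x),(U,W))\lesssim\eps,\qquad\dist(F(x),F(x'))\le R\,\dist(x,x').
\]
\end{lem}

\begin{lem}\label{lem:init}
W.h.p., $x_0\in\calN$.
\end{lem}

\subsection{Accuracy of the between-layer clustering}\label{sec:accuracy}

\begin{thm}\label{thm:rows}
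W.h.p., simultaneously for all $t\ge\log L$,
\[
\dist(\hU,U)\lesssim\eps,\qquad
\max_l\|\hU^T\tXi_l\hU\|_F\lesssim\eps d,\qquad
\max_{l,l'}|\hY(l,l')-Y(l,l')|\lesssim\frac{T}{\log n}.
\]
\end{thm}

\begin{thm}\label{thm:main}
Let A1--A6, \eqref{eq:C1} and \eqref{eq:C2} hold, and let $\tau>0$. With probability at
least $1-Cn^{-\tau}$, one has $\hat s=s$ up to a permutation of labels in each of the
following cases:
\begin{enumerate}
\item[(a)] Rule~I is used, and $|Y(l,l')|\ge2T$ whenever $s(l)=s(l')$;
\item[(b)] Rule~II is used.
\end{enumerate}
\end{thm}

Since $T=o(M/L)$, the condition in (a) is weaker than \eqref{eq:sep}. It holds, for
instance, if $r_m=1$ and $L_m\lesssim L/M$ for all $m$, because then
$|Y(l,l')|\asymp1/L_m$ within group $m$. It cannot be deleted.

\begin{prop}\label{prop:counter}
For every $\alpha\ge0$, there is a sequence of models with $M=K=2$, $L=n$ and $\rho=1/2$
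such that, with probability tending to one, all hypotheses of Theorem~3 of \cite{P} hold
and Rule~I returns a wrong partition.
\end{prop}

\begin{rem}[Number of iterations]
Theorem~3 of \cite{P} does not specify the number of iterations, and its proof treats the
output as a fixed point. Our results cover the limit of the iterates as well as every
$t\ge\log L$. The proof uses only that $R^{t-1}\le L^{-1/2}$, and we make no claim for
earlier stopping.
\end{rem}

\section{Discussion}

The two rate conditions have separate roles. Condition \eqref{eq:C1} is used once, to
place the starting point in $\calN$. Condition \eqref{eq:C2} gives everything after that,
so any other initial estimator in $\calN$ would serve equally well.

The failure of Rule~I is not caused by noise. The matrix $W$ records linear relations
among the layers, and two layers can share a column space without being linearly
related. The projected layers $\hC_l$ retain the column spaces, which is why Rule~II
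needs no separation assumption.

\section{Supplementary Material}

Besides Hoeffding's inequality, the proofs use three standard facts.

\begin{description}
\item[F1] (Bernstein's inequality; \cite[Theorem~1.6]{T}). Let $Z$ be a sum of independent
centered $p\times p$ matrices of norm at most $b$, with
$\|\EE ZZ^T\|\vee\|\EE Z^TZ\|\le v$. Then $\|Z\|\lesssim\sqrt{vx}+bx$ with probability at
least $1-2pe^{-x}$. The scalar case is $p=1$.
\item[F2] (\cite[Theorem~4.6.1]{V}). Let $Z\in\mathbb R^{p\times k}$ have independent,
centered, isotropic rows with sub-Gaussian norms $O(1)$. With probability at least
$1-2e^{-x}$, all unit vectors $u$ satisfy $\big|\|Zu\|-\sqrt p\big|\lesssim\sqrt{k+x}$.
\item[F3] (\cite[Corollary~3.12 and Remark~3.13]{BvH}). Let $Z$ be a symmetric $n\times n$
matrix whose entries on and above the diagonal are independent, centered and bounded by
one. If the variances in each row sum to at most $v$, then $\|Z\|^2\lesssim v+\log n$
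w.h.p.
\end{description}

Every entry $\xi$ of $\Xi_l$ satisfies $|\xi|\le1$ and $\EE\xi^2\le\EE|\xi|\lesssim\rho$.

\subsection{The error tensor}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Split the array $(\Xi_l(i,j))$ into its parts with $i\le j$ and $i>j$, and permute the
modes so that $a=3$ and $b=2$. The projections $\Pi^\perp$ at most double $\|V\|\ti$ and
do not increase Frobenius norms. So it suffices to treat $\|V\|\ti\le4\delta_a$ and an
array $\Gamma=(\xi_{ijh})$ of independent centered entries with the bounds above. Its
dimensions $(n_1,n_2,n_3)$ are a permutation of $(n,n,L)$. Entries may vanish
identically, which covers the last claim of the lemma.

Put $N=n\vee L$ and $\Gamma(w)=\sum_hw_h\Gamma(:,:,h)$. For nonempty $I\subset[n_1]$ and
$J\subset[n_2]$, let $v=\rho\,|I|\,|J|\,n_3$. We claim that w.h.p.
\begin{equation}\label{eq:disc}
|1_I^T\Gamma(w)1_J|\lesssim\sqrt{vN\log n}
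\quad\text{for all } I,\ J \text{ and } w\in\{-1,1\}^{n_3}.
\end{equation}
There are at most $8^N$ triples $(I,J,w)$. So F1 with $x=CN$ bounds all the left sides by
$C(\sqrt{vN}+N)$, which settles the case $v\ge N$.

For $v<N$, bound the left side by $\zeta=\sum_{i\in I,j\in J,h}|\xi_{ijh}|$. Let
$p=|I|\wedge|J|$ and $q=|I|\vee|J|$. At most $N^{2q}$ pairs $(I,J)$ have a given $q$, so
F1 with $x=Cq\log n$ gives $\zeta\lesssim v+q\log n$ for all pairs. Also,
$\rho n(n\wedge L)\ge\log n$ by \eqref{eq:eps}. Hence, by F1, every slice with fixed $i$
or fixed $j$ has absolute sum $O(\rho Nn_3)$, and $\zeta\lesssim p\rho Nn_3$. Together,
\[
\zeta\lesssim v+\min(q\log n,\ p\rho Nn_3)\le v+\sqrt{vN\log n},
\]
and \eqref{eq:disc} follows.

A vector with $u_1\ge\dots\ge u_m\ge u_{m+1}=0$ equals $\sum_j(u_j-u_{j+1})1_{[j]}$, and
\[
\sum_j(u_j-u_{j+1})\sqrt j=\sum_ju_j\big(\sqrt j-\sqrt{j-1}\big)\le\|u\|\sqrt{1+\log m}.
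\]
Treating positive and negative parts separately, we can thus write any unit vector as a
combination of vectors $1_I/\sqrt{|I|}$ whose coefficients have absolute sum
$O(\sqrt{\log n})$. By \eqref{eq:disc} and convexity in $w$,
\[
\|\Gamma(w)\|^2\lesssim\rho Nn_3\,\|w\|_\infty^2\log^3n\quad\text{for all } w.
\]
Finally, let $g$ be a standard Gaussian vector. Then
$n_3\,\EE\|Vg\|_\infty^2\lesssim n_3\delta_a^2\log n\lesssim M\log^3n$, so
\[
\|\Gamma\times_3V^T\times_2H^T\|_F^2=\EE_g\|\Gamma(Vg)H\|_F^2
\lesssim\rho NM\log^6n\;\|H\|_F^2 .
\]
Since $\rho N/\sigma^2=M/(d(n\wedge L))$, the factor in front is at most
$\eps^2\sigma^2/M$ by \eqref{eq:eps}.
\end{proof}

\subsection{Proofs of the theorems in Section~\ref{sec:accuracy}}

\begin{proof}[Proof of Theorem~\ref{thm:rows}]
By Lemmas~\ref{lem:noise}, \ref{lem:contr} and~\ref{lem:init}, all iterates lie in $\calN$
and the first bound holds. Taking $b=3$ and $H=e_l$ in \eqref{eq:noise} gives
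\begin{equation}\label{eq:one}
\|\tXi_lV\|_F\le\nu\lesssim\eps\sigma\quad\text{whenever }\|V\|\ti\le2\delta_1.
\end{equation}

\emph{The second bound.} Fix $l$, and let $F^{(l)}$ be the map $F$ with $A_l$ replaced by
$P_l$. Let $\Omega_l$ be the event that \eqref{eq:noise} holds with layer $l$ replaced by
zero. On $\Omega_l$, Lemma~\ref{lem:contr} applies to $F^{(l)}$, which therefore has a
unique fixed point $y=(V,Z)$ in $\calN$. Outside $\Omega_l$, put $y=(U,W)$. Then $y$ is a
function of the other layers, so it is independent of $\Xi_l$.

Each of the $k^2$ entries of $V^T\tXi_lV$ has the form $u^T\Xi_lu'$, where $u$ and $u'$
have norm at most one and entries $O(\delta_1)$. By F1, applied conditionally on $y$, and
by \eqref{eq:eps}, w.h.p.
\begin{equation}\label{eq:indep}
\|V^T\tXi_lV\|_F\lesssim M\big(\sqrt{\rho\log n}+\delta_1^2\log n\big)
\lesssim d\left(M\sqrt{\frac{\log n}{dn}}+\frac{M^2\log^3n}{dn}\right)\lesssim\eps d.
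\end{equation}
From now on, assume $\Omega_l$ and \eqref{eq:indep} for every $l$.

Compare $F(y)$ with $F^{(l)}(y)=y$. The matrices to which the two maps apply the SVD have
the same signal parts. Their noise parts differ in Frobenius norm by
$\|V^T\tXi_lV\|_F\lesssim\eps d$ in mode three, and by
\[
\|\tXi_lV\|_F\,\|Z(l,:)\|\lesssim\eps\sigma\delta_3\lesssim Rd
\]
in mode one. Lemma~\ref{lem:pert} gives $\dist(F(y),y)\lesssim d/\sigma$. By contraction,
$\dist(x_t,y)\le R\dist(x_{t-1},y)+Cd/\sigma$. Since $d/\sigma=\sqrt{M/L}$, for
$t\ge\log L-1$ we get
\[
\dist(x_t,y)\lesssim R^t\sqrt M+d/\sigma\lesssim d/\sigma.
\]
Rotate $\hU_t$ to align it with $V$. By \eqref{eq:one} and \eqref{eq:indep},
\begin{equation}\label{eq:layer}
\|\hU_t^T\tXi_l\hU_t\|_F\le\|V^T\tXi_lV\|_F+2\nu\|\hU_t-V\|_F\lesssim\eps d .
\end{equation}

\emph{The third bound.} Write
$\calM_3(\btA\times_1\hU_{t-1}^T\times_2\hU_{t-1}^T)=S+E$, where $S$ comes from $\btP$
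and $E$ from $\btXi$. By the proof of Lemma~\ref{lem:contr}, $S$ has the column space of
$W$, $\sigma_r(S)\gtrsim\sigma$ and $\|E\|\lesssim\eps\sigma$. By \eqref{eq:layer} at
step $t-1$, $\|E\|\ti\lesssim\eps d$.

The matrix $\widetilde W=\SVD_r(S+E)$ equals $(S+E)G$ for some $G$ with
$\|G\|\lesssim1/\sigma$. Therefore $\widetilde W=WO+\Delta$, where $O=W^T\widetilde W$
and $\Delta=(I-WW^T)EG$. Here $\|O\|\le1$, $\|I-OO^T\|=\|\Delta\|^2\lesssim\eps^2$, and
\[
\|\Delta\|\ti\lesssim\sigma^{-1}\big(\|E\|\ti+\|W\|\ti\|E\|\big)\lesssim\eps\sqrt{M/L}.
\]
In particular $\|\widetilde W\|\ti<\delta_3$, so regularization shrinks no row and
$\hY=\widetilde W\widetilde W^T$. Expanding this product shows that every entry of
$\hY-Y$ is $O(\eps M/L)=O(T/\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to show that $\calX(l,l')=1$ exactly when $s(l)=s(l')$. Indeed,
$\SVD_M(\calX)$ then has $M$ distinct rows, one for each group. The optimal $k$-means
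cost is zero, so any approximate solution also has cost zero and is the true partition.

For Rule~I, the claim follows from Lemma~\ref{lem:signal}(b) and the third bound of
Theorem~\ref{thm:rows}. For Rule~II, the first two bounds give
\[
\|\hU\hC_l\hU^T-\tP_l\|\le\|\hU^T\tXi_l\hU\|+2\|(I-\hU\hU^T)U\|\,\|\tP_l\|\lesssim\eps d.
\]
Thus $\|\hC_l\|\asymp d$ and $\|\hC_l\hC_{l'}\|=\|\tP_l\tP_{l'}\|+O(\eps d^2)$. By
Lemma~\ref{lem:signal}(d), the ratio $\|\hC_l\hC_{l'}\|/(\|\hC_l\|\|\hC_{l'}\|)$ is
$\gtrsim1$ within groups and $\lesssim R/\log n$ between groups. Since $R\to0$, the
threshold $R$ separates the two cases.
\end{proof}

\subsection{Proofs of the remaining lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:signal}]
Let $G\in\mathbb R^{n\times k}$ have the blocks $n^{-1/2}(X_m-1_n\mu_m^T)\Sigma_m^{-1/2}$,
and let $H=\Pi^\perp G$. The rows of $\sqrt n\,G$ are independent, centered and
isotropic. They consist of independent bounded blocks, so their sub-Gaussian norms are
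$O(1)$. Hoeffding's inequality for the column means gives
$\|G-H\|\lesssim\sqrt{k\log n/n}\lesssim\eps$. Together with F2, this yields
$\|H^TH-I\|\lesssim\eps$.

We may take $U=H(H^TH)^{-1/2}$ once the rank in (a) is established. The entries of $H$
are $O(n^{-1/2})$, so $\|U\|\ti\lesssim\sqrt{M/n}$. There are at most $e^{n/\log n}$
nonempty sets $J$ as in (c). Applying F2 to each with $x=2n/\log n$ gives
$\|U(J,:)\|\lesssim(\log n)^{-1/2}+\eps$.

Now $\tP_l=d\,HD_lH^T$. Here $D_l\in\mathbb R^{k\times k}$ vanishes outside its diagonal
block number $m=s(l)$, which equals $\Sigma_m^{1/2}B_l\Sigma_m^{1/2}$ and has singular
values $\asymp1$. Hence $\|\tP_l\|\asymp\|\tP_l\|_F\asymp d$ and
$\|\tP_l\tP_{l'}\|=d^2(\|D_lD_{l'}\|+O(\eps))$, which proves (d).

Let $\mathbf D$ be the tensor with slices $D_l$. Since $H$ has singular values $1+o(1)$,
the matricizations of $\btP$ and $d\,\mathbf D$ have equal ranks and comparable nonzero
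singular values. In mode three they also have the same column space. The matrix
$\calM_1(\mathbf D)\calM_1(\mathbf D)^T=\sum_lD_l^2$ is block diagonal, and its $m$-th
block has eigenvalues $\asymp L_m$. Up to permutations and zero columns,
$\calM_3(\mathbf D)$ is block diagonal with blocks
$\Phi_m(\Sigma_m^{1/2}\otimes\Sigma_m^{1/2})$. This proves (b).

By A4 and A5, $L/M\lesssim\sigma_{r_m}^2(\Phi_m)\le\|\Phi_m\|_F^2\lesssim L_m$. No group
is empty, so $L\ge M$, and A1 and F1 give $L_m\lesssim L/M+\log n\lesssim(L/M)\log n$.
This proves (a). Finally, $\|W(l,:)\|\le\|\tP_l\|_F/(c\sigma)\lesssim\sqrt{M/L}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pert}]
We adapt the usual proof of the $\sin\Theta$ theorem. Let $X=S+E$, $X'=S'+E'$,
$V=\SVD_h(X)$, $V'=\SVD_h(X')$ and $Q=I-V'V'^T$. Let $\Lambda$ be the diagonal matrix of
the top $h$ singular values of $X$. Then
$\|X^TV\Lambda^{-2}\|=\|\Lambda^{-1}\|\lesssim1/\sigma$.

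We have $\|QX'\|=\sigma_{h+1}(X')\le\|E'\|\lesssim\eps\sigma$. Hence
$\|QS'\|\lesssim\eps\sigma$ and $\|QV_0\|\lesssim\eps$. Since $Q$ commutes with $X'X'^T$,
\[
QV\Lambda^2=QXX^TV=Q(X-X')X^TV+QX'(X-X')^TV+(QX')(QX')^TQV.
\]
Multiplying by $\Lambda^{-2}$ gives
\[
\|QV\|_F\lesssim\sigma^{-1}\|Q(X-X')\|_F+\eps\sigma^{-1}\|X-X'\|_F+\eps^2\|QV\|_F.
\]
Absorb the last term, and note that $\|Q(S-S')\|_F\le\|QV_0\|\,\|S-S'\|_F$. By
\eqref{eq:dist}, $\dist(V,V')$ obeys the bound in \eqref{eq:pert}. The case $S'=S$,
$E'=0$ gives $\dist(V,V_0)\lesssim\eps$.

The map $V\mapsto V_*$ is the Euclidean projection on the convex set
$\{\|\cdot\|\ti\le\delta\}$. It is $1$-Lipschitz, commutes with right rotations and fixes
$V_0$. Therefore $\sigma_h(V_*)\ge1/2$, and $\Psi(X)=V_*G$ with $\|G\|\le2$. This gives
$\|\Psi(X)\|\ti\le2\delta$. The projection $Q'=I-\Psi(X')\Psi(X')^T$ annihilates $V'_*$.
So, with $V$ and $V'$ aligned,
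\[
\|Q'\Psi(X)\|_F=\|Q'(V_*-V'_*)G\|_F\le2\dist(V,V').
\]
This proves \eqref{eq:pert}. The remaining claim is the case $S'=S$, $E'=0$, since
$\Psi(S)=V_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contr}]
For $x=(V,Z)\in\calN$, write either matricization in the definition of $F(x)$ as $S+E$,
where $S$ comes from $\btP$ and $E$ from $\btXi$. The matrix $S$ equals its value at
$(U,W)$, multiplied on the right by a Kronecker product of two factors of the form $U^TV$
or $W^TZ$. These factors are square, with singular values at least $1/2$. By
Lemma~\ref{lem:signal}(a), $S$ has the column space of $U$, respectively $W$, and its
nonzero singular values are $\gtrsim\sigma$. By \eqref{eq:noise} with $H=V$,
$\|E\|_F\le\nu\sqrt k\lesssim\eps\sigma$. So Lemma~\ref{lem:pert} applies. It shows that
$F(x)$ is within $O(\eps)$ of $(U,W)$ and lies in $\calN$.

For a second point $x'$, align the bases and change one factor at a time. Then
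\eqref{eq:noise} and Lemma~\ref{lem:signal}(a) give
\[
\|E-E'\|_F\le2\nu\dist(x,x'),\qquad\|S-S'\|_F\lesssim\sigma\sqrt{\log n}\,\dist(x,x').
\]
By \eqref{eq:pert}, the Lipschitz constant of $F$ is $O(\eps\sqrt{\log n})=o(R)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
We first show that w.h.p.\ each term on the right of
\begin{equation}\label{eq:sq}
\sum_l\calH(A_l^2)-\sum_lP_l^2
=\calH\Big(\sum_l(P_l\Xi_l+\Xi_lP_l)\Big)+\sum_l\calH(\Xi_l^2)-\sum_l\diag(P_l^2)
\end{equation}
has norm $o(\sigma^2)$. The last one has norm $O(Ln\rho^2)=O(\sigma^2M/n)$.

For the first term, $\|P_l\|\lesssim d$, and $\EE\Xi_l^2$ is diagonal with entries
$O(d)$. View $\sum_lP_l\Xi_l$ as a sum over the independent entries of the $\Xi_l$. Then
F1 applies with $b\lesssim d$ and $v\lesssim Ld^3$. Since $\calH$ at most doubles the
norm, the first term is $O(\sqrt{Ld^3\log n}+d\log n)$.

For the second term, fix a unit vector $u$. Coordinate $i$ of $\calH(\Xi_l^2)u$ is
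\[
\sum_{j\ne i}\sum_h\Xi_l(i,h)\,\Xi_l(h,j)\,u_j .
\]
Each summand involves two distinct independent entries, and different $(h,j)$ give
different pairs of entries. The summands are thus centered and uncorrelated, and
$\EE\|\calH(\Xi_l^2)u\|^2\lesssim n^2\rho^2=d^2$. By F3,
$\|\calH(\Xi_l^2)\|\le C(d+\log n)$ outside an event of probability $n^{-\tau-\tau_0-2}$.
Replace $\calH(\Xi_l^2)$ by zero on that event. This does not increase its second moment.
It shifts the mean of the sum by $O(1)$, because $\|\calH(\Xi_l^2)\|\le2n^2$ always. Now
F1 bounds the second term by $C(d\sqrt{L\log n}+(d+\log n)\log n)$.

After division by $\sigma^2=d^2L/M$, these two bounds add up to a constant times
\[
M\sqrt{\frac{\log n}{dL}}+\frac{M\log n}{dL}
+\frac{M\sqrt{\log n}}{d\sqrt L}+\frac{M\log^2n}{d^2L},
\]
which tends to zero by \eqref{eq:eps} and \eqref{eq:C1}.

The columns of $\Pi^\perp P_l$ lie in the span of $U$, and
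$\Pi^\perp\sum_lP_l^2\,\Pi^\perp\succeq\sum_l\tP_l^2$. So the matrix on the left has the
column space of $U$, and its $k$-th eigenvalue is $\gtrsim\sigma^2$. Let $V$ be the matrix
in \eqref{eq:init} before regularization. By \eqref{eq:sq},
\[
\|(I-UU^T)V\|\le\frac{o(\sigma^2)}{c\sigma^2-o(\sigma^2)}=o(1).
\]
After a rotation, $\|V-U\|=o(1)$.

Regularization shrinks a set $J$ of at most $k/\delta_1^2\le n/\log^2n$ rows. By
Lemma~\ref{lem:signal}(c),
\[
\|V-V_*\|\le\|V(J,:)\|\le\|U(J,:)\|+\|V-U\|=o(1).
\]
Hence $\|V_*-U\|=o(1)$, so $\|\hU_0\|\ti\le2\delta_1$ and $\sigma_k(U^T\hU_0)\ge1/2$.
Thus $(\hU_0,W)\in\calN$. Since $\hW_0$ is the second component of $F(\hU_0,W)$,
Lemma~\ref{lem:contr} gives $x_0\in\calN$.
\end{proof}

\subsection{Counterexamples}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $p=1/(4+4\alpha)$ and $(\pi_1,\pi_2)=(1-p,p)$. Let the rows of $X_1$ and $X_2$ be
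uniform on the positive quarter of the unit disc. Draw each $B_l$ independently and
uniformly from $\{I_2,\diag(1,1/2)\}$. The group and the loading divide the layers into
four classes, whose proportions tend to $(1-p)/2$, $(1-p)/2$, $p/2$ and $p/2$.

With probability tending to one, A1--A6 hold with $r_1=r_2=2$. Conditions \eqref{eq:C1}
and \eqref{eq:C2} hold, and \eqref{eq:C2} implies the condition $\Delta_s(n,L)<1/2$ of
\cite{P}. Both alternatives in Lemma~3 of \cite{P} hold as well: $r_m$ is the size of the
common support of the loadings, and the loadings come from a fixed dictionary with
balanced counts.

The two loadings are linearly independent. By Lemma~\ref{lem:signal}(b), the indicators
of the four classes span the column space of $W$. So $Y(l,l')\ge1/L$ within a class, and
$Y(l,l')=0$ between classes, even inside one group. By Theorem~\ref{thm:rows}, Rule~I
gives a matrix $\calX$ with four diagonal blocks of ones.

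The two largest blocks, of sizes $a$ and $b$, make up group~1. Up to a rotation, the rows
of $\SVD_2(\calX)$ are $(a^{-1/2},0)$ and $(0,b^{-1/2})$ on these blocks, and zero on
group~2. The true partition has $k$-means cost $1$. Separating the first block from all
other layers has cost
\[
\frac{L_2}{b+L_2}\to\frac{2p}{1+p}<\frac{1}{2(1+\alpha)}.
\]
Hence no $(1+\alpha)$-approximate solution is the true partition.
\end{proof}

\begin{rem}[Why a layer has to be left out]\label{rem:uniform}
The bound \eqref{eq:indep} cannot be made uniform over incoherent $V$. Let all entries of
$P_l$ equal $1/n$, so that $d=1$. Take $u=n^{-1/2}1_n$ and
$u'=n^{-1/2}\,\mathrm{sign}(\Xi_l1_n)$. Then $u^T\Xi_lu'=n^{-1}\|\Xi_l1_n\|_1$ is at least
the proportion of isolated nodes, which tends to $1/e$. Proposition~2 of \cite{P} would
bound this quantity by $n^{-1/2}$ times a power of $\log n$.
\end{rem}

\end{document}
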